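\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumpC}{Assumption (C)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\nin}{n_{\textup{in}}}
\newcommand{\nhid}{n_{\textup{hid}}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\lt}{\tilde{\lambda}}
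\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Id}{\textup{Id}}

\title{\textbf{The Tunnel Effect in Narrow ResNets: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuehn, Kuntz and W\"ohrer showed that a narrow residual neural network (ResNet) has no critical points if either its skip channel or its residual channel dominates. They also showed that the decision boundary of any map close to one without critical points must reach the boundary of the domain. We give a short, self-contained proof of this ``tunnel effect'', with the same constants and no additional hypotheses. The four thresholds for the channel ratio follow from one vector identity, and the topological statement follows from evaluating the network at two points. As by-products, we obtain the tunnel as an actual path, cover ReLU activations in the skip-dominant regime, and show that the thresholds are sharp.
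\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}\label{sec:intro}

Depth cannot always make up for a lack of width. A multilayer perceptron (MLP) with monotone activation that is no wider than its input cannot enclose one class of data by another \cite{BDS,Johnson}, and neither can a non-augmented neural ODE \cite{Dupont}. When such a model is trained on a disk surrounded by a ring, the region assigned to the disk leaks through the ring.

A ResNet \cite{He} of the same width can avoid this failure \cite{LinJegelka}. Kuehn, Kuntz and W\"ohrer \cite{KKW} proved that it needs a balance between its two channels to do so. They study the layers
\begin{equation}\label{eq:update}
    h_l=\eps h_{l-1}+\delta f_l(h_{l-1}),\qquad l\in\{1,\ldots,L\},
\end{equation}
with channel ratio $\alpha\coloneqq\delta/\eps$, and their main result has two halves. First, a narrow ResNet has no critical points if $\alpha$ lies below one explicit threshold or above another \cite[Theorems~3.10 and~4.17]{KKW}. Second, if $\Phi$ is uniformly close to a map $\Pb$ without critical points on a compact set $\K$ with connected boundary, then its intermediate level sets meet $\partial\K$ \cite[Theorem~2.18]{KKW}. They call this the tunnel effect.

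In this work we prove both halves at full strength. We use only the chain rule, the extreme and intermediate value theorems, and the fact that a gradient vanishes at an interior extremum.

\subsubsection*{One Vector and Two Points}

Each half is reduced to a single observation.
\begin{itemize}
    \item \emph{The channel ratio.} At a critical point, the two channels of some layer cancel on a vector $v\neq0$, that is, $v=-\alpha\,\partial f_l(h_{l-1})v$. Comparing the lengths of the two sides gives the thresholds for small and large $\alpha$ at once. For the canonical residual functions, we first multiply by the inner weight matrix. This replaces the four separate spectral estimates in \cite{KKW}, and it allows the regime to change from layer to layer.
    \item \emph{The level sets.} A minimizer $p$ and a maximizer $q$ of $\Pb$ on $\K$ lie on $\partial\K$, and $\Phi(p)<c<\Phi(q)$ holds for every level $c$ in question. The proof in \cite{KKW} instead introduces a slack parameter, invokes a non-compactness lemma, shows by contradiction that a sub-level set and a super-level set of $\Pb$ meet $\partial\K$, transfers this to $\Phi$ by set inclusions, and then removes the slack. The two points make this detour unnecessary. They also settle the one-dimensional case, which is a separate theorem there.
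\end{itemize}

\subsubsection*{Related Work}

The ingredients of our proof are classical, and our contribution is the shorter route. The statements, the constants and the reduction to a singular layer Jacobian are due to \cite{KKW}. The vanishing of the gradient at an interior extremum is used within the level set argument of \cite{KKW}, and earlier by Kuehn and Kuntz \cite[Theorem~2.6]{KK} for a quadratic target on a ball. Our multiplication by the inner weight matrix is the usual device for showing that $AB$ and $BA$ have the same non-zero eigenvalues, a fact which \cite{KKW} quotes. A determinant form of it underlies the flows of \cite{Sylvester}.

Beise and Dias Da Cruz \cite{BD} identify a maximum principle as the reason why narrow MLPs are not universal, and we adopt this point of view. Johnson \cite{Johnson} and Beise, Dias Da Cruz and Schr\"oder \cite{BDS} show for such MLPs that the components of level sets and of decision regions, respectively, are unbounded. Section~\ref{sec:paths} gives analogues of these results and borrows the idea of approximating by non-degenerate networks.

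Behrmann et al.\ \cite{iResNet} show that a layer with a contractive residual function is invertible. This suggests a proof through homeomorphisms, as in \cite{BDS,Dupont,Johnson}. That route needs a fixed point theorem or invariance of domain. It also gives less, since a homeomorphism can have critical points and the reference map $\Pb$ need not be a network.

The recent works \cite{RenLim,ZZY} address the complementary question of what narrow ResNets can express when their weights are not restricted.

\subsubsection*{Structure of the Paper}

Section~\ref{sec:critical} fixes the notation and proves the thresholds for the channel ratio. Section~\ref{sec:tunnel} proves the tunnel effect, which completes the proof of the main result. The remainder consists of complements: Section~\ref{sec:paths} constructs the tunnel as a path, and Section~\ref{sec:examples} shows that the thresholds are sharp. Appendix~\ref{app:distance} recovers the general distance bounds of \cite{KKW} between ResNets and their two limiting models.

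\section{Critical Points and the Channel Ratio}\label{sec:critical}

We describe the architectures of \cite{KKW} in Section~\ref{sec:setting}. In Section~\ref{sec:cancel}, we treat the regimes $\alpha\ll1$ and $\alpha\gg1$ together.

\subsection{Architectures and Assumptions}\label{sec:setting}

Throughout, $\X\subset\R^{\nin}$ is open and $\partial g$ denotes the Jacobian matrix of a map $g$. For a square matrix $A$, the extreme singular values $s_{\min}(A)$ and $s_{\max}(A)$ are the minimum and the maximum of $\norm{Au}_2$ over $\norm{u}_2=1$.

\begin{definition}[Scalar ResNet]\label{def:resnet}
    Let $\eps,\delta>0$, and let $\lambda:\R^{\nin}\to\R^{\nhid}$, $f_1,\ldots,f_L:\R^{\nhid}\to\R^{\nhid}$ and $\lt:\R^{\nhid}\to\R$ be continuous. The associated \emph{ResNet} is the map
    \begin{equation*}
        \Phi:\X\to\R,\qquad \Phi(x)=\lt(h_L),
    \end{equation*}
    where $h_0=\lambda(x)$ and $h_1,\ldots,h_L$ are given by \eqref{eq:update}. The residual function $f_l$ is \emph{canonical} if
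    \begin{equation*}
        f_l(h_{l-1})=\Wt_l\,\sigma_l(a_l)+\tilde b_l,\qquad a_l\coloneqq W_lh_{l-1}+b_l,
    \end{equation*}
    with matrices $W_l\in\R^{m_l\times\nhid}$, $\Wt_l\in\R^{\nhid\times m_l}$, bias vectors $b_l,\tilde b_l$, and a function $\sigma_l:\R\to\R$ acting on each coordinate.
\end{definition}

\begin{assumpC}[Surjective Outer Jacobians]
    The maps $\lambda$ and $\lt$ are of class $C^1$, and their Jacobian matrices are surjective at every point.
\end{assumpC}

\begin{remark}
    This is Assumption~(C1) of \cite{KKW} for scalar outputs. It includes the condition $\nin\geq\nhid$ that the network is narrow, or non-augmented. We suppress the parameters of $f_l$. If the bounds below hold uniformly on a parameter set, as in \cite{KKW}, then the results apply to each network with parameters in that set.
\end{remark}

\subsection{Cancellation of the Two Channels}\label{sec:cancel}

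In the following theorem, cases (a) and (c) give \cite[Theorem~3.10]{KKW}, and cases (b) and (d) give \cite[Theorem~4.17]{KKW}.

\begin{theorem}[No Critical Points for Unbalanced Channels]\label{th:critical}
    Let $\Phi$ be a ResNet with residual functions of class $C^1$ that satisfies Assumption~\textup{(C)}, and let $\alpha=\delta/\eps$. Suppose that each layer $l$ has one of the following properties, where $\norm{\cdot}$ is any norm on $\R^{\nhid}$:
    \begin{enumerate}[label=\textup{(\alph*)}]
        \item $\norm{f_l(y)-f_l(z)}\leq K_f\norm{y-z}$ for all $y,z$, and $\alpha K_f<1$.
        \item $\norm{f_l(y)-f_l(z)}\geq k_f\norm{y-z}$ for all $y,z$, and $\alpha k_f>1$.
        \item $f_l$ is canonical, $\abs{\sigma_l'}\leq K_\sigma$, $s_{\max}(W_l\Wt_l)\leq\nu_{\max}$, and $\alpha\,\nu_{\max}K_\sigma<1$.
        \item $f_l$ is canonical, $\abs{\sigma_l'}\geq k_\sigma>0$, $s_{\min}(W_l\Wt_l)\geq\nu_{\min}$, and $\alpha\,\nu_{\min}k_\sigma>1$.
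    \end{enumerate}
    In \textup{(c)} and \textup{(d)}, $\sigma_l$ is of class $C^1$, and the bound on $\sigma_l'$ is required only at the coordinates of the vectors $a_l$ that arise from inputs $x\in\X$. Then $\nabla\Phi(x)\neq0$ for all $x\in\X$.
\end{theorem}

\begin{proof}
    Suppose that $\nabla\Phi(x)=0$, and put $J_l\coloneqq\partial f_l(h_{l-1})$. By the chain rule,
    \begin{equation*}
        0=\partial\lt(h_L)\,(\eps\,\Id+\delta J_L)\cdots(\eps\,\Id+\delta J_1)\,\partial\lambda(x).
    \end{equation*}
    A product of surjective matrices is surjective, so by Assumption~(C) some factor $\eps\,\Id+\delta J_l$ is singular. For this layer there is a vector $v\neq0$ with
    \begin{equation}\label{eq:cancel}
        v=-\alpha J_lv.
    \end{equation}
    As $J_lv$ is the limit of $(f_l(h_{l-1}+tv)-f_l(h_{l-1}))/t$ for $t\to0$, the right-hand side has norm at most $\alpha K_f\norm v<\norm v$ in case (a), and at least $\alpha k_f\norm v>\norm v$ in case (b). Both are impossible.

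    If $f_l$ is canonical, then $J_l=\Wt_lDW_l$ with $D\coloneqq\operatorname{diag}(\sigma_l'(a_l))$. By \eqref{eq:cancel}, the vector $u\coloneqq W_lv$ is non-zero, and multiplying \eqref{eq:cancel} by $W_l$ gives
    \begin{equation*}
        u=-\alpha\,W_l\Wt_l\,Du.
    \end{equation*}
    The right-hand side has Euclidean norm at most $\alpha\,\nu_{\max}K_\sigma\norm u_2<\norm u_2$ in case (c), and at least $\alpha\,\nu_{\min}k_\sigma\norm u_2>\norm u_2$ in case (d). Again, both are impossible.
\end{proof}

\begin{remark}
    In \cite{KKW}, all layers belong to the same case, with the max-norm in (a) and the Euclidean norm in (b). Our proof inspects only one layer, so the case, the norm and the constants may all depend on $l$.
\end{remark}

\section{Topological Restrictions}\label{sec:topology}

Section~\ref{sec:tunnel} proves the second half of the main result, and Section~\ref{sec:paths} adds two refinements. For $g:\X\to\R$ and $c\in\R$, we write $S_c(g)$, $S_c^<(g)$ and $S_c^>(g)$ for the subsets of $\X$ on which $g=c$, $g<c$ and $g>c$. For a compact set $\varnothing\neq\K\subset\X$, we put $\norm{g}_{\infty,\K}\coloneqq\sup_{\K}\abs g$.

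\subsection{The Tunnel Effect}\label{sec:tunnel}

The reference map $\Pb$ below is arbitrary. In particular, it can be a ResNet as in Theorem~\ref{th:critical}, and the choice $\Phi=\Pb$, $\mu=0$ is allowed.

\begin{theorem}[Tunnel Effect]\label{th:tunnel}
    Let $\Pb\in C^1(\X,\R)$ have no critical points, let $\varnothing\neq\K\subset\X$ be compact, and let $\Phi\in C^0(\X,\R)$ satisfy $\norm{\Phi-\Pb}_{\infty,\K}\leq\mu$. Let $a,b\in\Pb(\K)$ and $a+\mu<c<b-\mu$. Then both $S_c^<(\Phi)$ and $S_c^>(\Phi)$ meet $\partial\K$. If $\partial\K$ is connected, then $S_c(\Phi)$ meets $\partial\K$ as well.
\end{theorem}

\begin{proof}
    Let $p$ minimize and $q$ maximize $\Pb$ on $\K$. An interior extremum would be a critical point, so $p,q\in\partial\K$. Moreover,
    \begin{equation*}
        \Phi(p)\leq\Pb(p)+\mu\leq a+\mu<c<b-\mu\leq\Pb(q)-\mu\leq\Phi(q).
    \end{equation*}
    If $\partial\K$ is connected, the intermediate value theorem gives $c\in\Phi(\partial\K)$.
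\end{proof}

\begin{remark}
    For $\nin\geq2$ and $[a,b]\subset\Pb(\K)$, the last assertion is \cite[Theorem~2.18]{KKW}. The hypothesis $\mu<(b-a)/2$ made there says that some admissible level $c$ exists. For $\K=[k_0,k_1]\subset\R$, with $a$ and $b$ the smaller and the larger of $\Pb(k_0)$ and $\Pb(k_1)$, the first assertion gives \cite[Theorem~2.17]{KKW}.
\end{remark}

\begin{remark}
    The point $p$ also rules out universal approximation, as in \cite[Theorem~2.6]{KK} and \cite[Theorem~2.3]{KKW}. Let $\K$ be a Euclidean ball with center $z$ and radius $r$, and let $\Psi(x)=\norm{x-z}_2^2$. If $\norm{\Psi-\Pb}_{\infty,\K}\leq\mu$, then $r^2=\Psi(p)\leq\Pb(p)+\mu\leq\Pb(z)+\mu\leq2\mu$.
\end{remark}

\subsection{Paths to the Boundary and Non-Smooth Networks}\label{sec:paths}

Theorem~\ref{th:tunnel} shows that each class appears somewhere on $\partial\K$. It does not say that an enclosed cluster of data is linked to $\partial\K$, which is what the word ``tunnel'' suggests. To obtain such a link, we minimize over one component of a sub-level set. No assumption on $\partial\K$ is needed.

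\begin{proposition}[The Tunnel as a Path]\label{prop:path}
    Let $\Pb$, $\K$, $\Phi$ and $\mu$ be as in Theorem~\ref{th:tunnel}, and let $c\in\R$. Every $x\in\K$ with $\Pb(x)<c-\mu$ is joined to $\partial\K$ by a path in $\K\cap S_c^<(\Phi)$. Every $x\in\K$ with $\Pb(x)>c+\mu$ is joined to $\partial\K$ by a path in $\K\cap S_c^>(\Phi)$.
\end{proposition}

\begin{proof}
    By a change of signs, it suffices to prove the first claim. Let $U$ be the component of $x$ in the open set $S^<_{c-\mu}(\Pb)$, so that $U$ is open and path-connected. If $U\subset\K$, then its closure is a compact subset of $\X$, and $\Pb=c-\mu>\Pb(x)$ on $\partial U$. The minimum of $\Pb$ over this closure would then be attained in $U$, at a critical point.

    Hence some path in $U$ leads from $x$ to a point outside $\K$. We stop it when it first meets $\partial\K$. The stopped path lies in $\K$, and along it we have $\Phi\leq\Pb+\mu<c$.
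\end{proof}

Since $\Phi$ only has to be close to a map without critical points, we can now include the threshold values of $\alpha$, as well as activations such as ReLU.

\begin{corollary}[Threshold Values and Lipschitz Residual Functions]\label{cor:closed}
    Let $\Phi$ be a ResNet that satisfies Assumption~\textup{(C)}. Suppose that each layer $l$ has one of the following properties with respect to some norm:
    \begin{itemize}
        \item $f_l$ is $K_f$-Lipschitz, not necessarily differentiable, and $\alpha K_f\leq1$.
        \item $f_l$ is of class $C^1$, $\norm{f_l(y)-f_l(z)}\geq k_f\norm{y-z}$ for all $y,z$, and $\alpha k_f\geq1$.
    \end{itemize}
    Let $\varnothing\neq\K\subset\X$ be compact and $c\in\R$. Then every path component of $\K\cap S_c^<(\Phi)$ and of $\K\cap S_c^>(\Phi)$ meets $\partial\K$. If $\partial\K$ is connected and $\min_\K\Phi<c<\max_\K\Phi$, then $S_c(\Phi)$ meets $\partial\K$.
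\end{corollary}

\begin{proof}
    For $0<\eta<1$, replace $f_l$ by $(1-\eta)\,f_l*\rho_\eta$ in the first case, where $\rho_\eta$ is a standard mollifier, and by $(1+\eta)f_l$ in the second case. Mollification does not increase the Lipschitz constant, so the resulting ResNet $\Phi_\eta$ has no critical points by Theorem~\ref{th:critical}. As $\eta\to0$, each layer converges locally uniformly, and therefore $\mu_\eta\coloneqq\norm{\Phi-\Phi_\eta}_{\infty,\K}\to0$.

    Given $x\in\K$ with $\Phi(x)\neq c$, choose $\eta$ with $2\mu_\eta<\abs{\Phi(x)-c}$ and apply Proposition~\ref{prop:path} with $\Pb=\Phi_\eta$ and $\mu=\mu_\eta$. The last claim follows from the intermediate value theorem on $\partial\K$.
\end{proof}

\section{Examples}\label{sec:examples}

Two one-layer networks show that none of the thresholds can be improved. Let $\nin=\nhid=n$, $L=1$, $\eps=1$, $\delta=\alpha$, $\lambda(x)=x$ and $\lt(y)=y_1+\dots+y_n$. We take the canonical residual function with $W_1=\Id$, $\Wt_1=-\Id$, zero biases and activation $\sigma$. Then $\nu_{\min}=\nu_{\max}=1$ and
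\begin{equation*}
    \Phi(x)=g(x_1)+\dots+g(x_n),\qquad g(t)\coloneqq t-\alpha\sigma(t).
\end{equation*}
\begin{itemize}
    \item \emph{Case $\alpha>1$, $\sigma(t)=\tanh t$:} Here $K_f=K_\sigma=1$ and $g'(t)=1-\alpha\cosh^{-2}t$.
    \item \emph{Case $0<\alpha<1$, $\sigma(t)=t+\alpha^{-1}\tanh t$:} Here $k_f=k_\sigma=1$ and $g'(t)=1-\alpha-\cosh^{-2}t$.
\end{itemize}
These values of $K_f$ and $k_f$ hold for both the max-norm and the Euclidean norm. In each case, $g'$ is strictly increasing on $[0,\infty)$ and vanishes at some $t_*>0$. Thus $z=(t_*,\ldots,t_*)$ is a strict local minimum of $\Phi$. For a small closed ball $\K$ around $z$ and $\Phi(z)<c<\min_{\partial\K}\Phi$, the region $\K\cap S_c^<(\Phi)$ is non-empty, but neither it nor $S_c(\Phi)$ meets $\partial\K$. So Theorem~\ref{th:critical} and Corollary~\ref{cor:closed} can fail for every $\alpha$ beyond the respective threshold.

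\section{Conclusion}

The tunnel effect of \cite{KKW} comes down to two implications:
\begin{itemize}
    \item A differentiable map that encloses one class by another has an interior extremum, and hence a critical point. Small uniform perturbations do not remove this obstruction.
    \item A critical point of a narrow ResNet requires the two channels of some layer to cancel in some direction, which is impossible if one of them dominates.
\end{itemize}
Neither implication needs a comparison with neural ODEs or MLPs. Between the two thresholds cancellation can occur, and the Lipschitz constants alone no longer force a tunnel.

\appendix

\section{Distance to the Limiting Models}\label{app:distance}

In \cite{KKW}, Theorem~\ref{th:tunnel} is also applied with a feed-forward network or a neural ODE as the reference map. The corresponding values of $\mu$ are not used above. For completeness, we derive both from the standard error recursion for one-step methods. All Lipschitz constants refer to the max-norm, and the estimates hold for vector-valued $\lt$ as well.

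\begin{lemma}[Propagation of Defects]\label{lem:defect}
    Let $\Phi$ be a ResNet in which every $f_l$ is $K_f$-Lipschitz and $\lt$ is $K_{\lt}$-Lipschitz, and put $\kappa\coloneqq\eps+\delta K_f$. If $\bar h_0=\lambda(x)$ and $\bar h_l=\eps\bar h_{l-1}+\delta f_l(\bar h_{l-1})+r_l$ for $l\in\{1,\ldots,L\}$, then
    \begin{equation*}
        \norm{\Phi(x)-\lt(\bar h_L)}_\infty\leq K_{\lt}\sum_{l=1}^L\kappa^{L-l}\norm{r_l}_\infty.
    \end{equation*}
\end{lemma}

\begin{proof}
    Subtracting \eqref{eq:update} gives $\norm{\bar h_l-h_l}_\infty\leq\kappa\norm{\bar h_{l-1}-h_{l-1}}_\infty+\norm{r_l}_\infty$. Iterate from $\bar h_0=h_0$ and apply $\lt$.
\end{proof}

In both applications, the reference map is $\Pb(x)\coloneqq\lt(\bar h_L)$.

\paragraph{Feed-Forward Networks}
Let $\bar h_l=\delta f_l(\bar h_{l-1})$, and suppose that $\lambda$ and all $f_l$ are bounded by $S_\lambda$ and $S_f$. Then $r_l=-\eps\bar h_{l-1}$, so $\norm{r_1}_\infty\leq\eps S_\lambda$ and $\norm{r_l}_\infty\leq\eps\delta S_f$ for $l\geq2$. Lemma~\ref{lem:defect} gives
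\begin{equation*}
    \norm{\Phi(x)-\Pb(x)}_\infty\leq\eps K_{\lt}\Bigl(\kappa^{L-1}S_\lambda+\delta S_f\sum_{j=0}^{L-2}\kappa^j\Bigr).
\end{equation*}
Since $\kappa=\delta K_f+\eps$, this implies \cite[Theorem~4.12]{KKW}, with $\delta S_f$ in place of $S_\lambda+\delta S_f$ in the term of order $\eps$. If all layer Jacobians of a scalar $\Pb$ are surjective, then so is their product, and $\Pb$ has no critical points.

\paragraph{Neural ODEs}
Let $h'=f(h,\theta(t))$ on $[0,T]$ with $h(0)=\lambda(x)$. Suppose that $f$ and $\theta$ are of class $C^1$, that $f$ is Lipschitz in $h$ with constant $K_f>0$, and that $\norm{h''(t)}_\infty\leq M$. Put $\eps=1$, $\delta=T/L$, $f_l=f(\cdot,\theta((l-1)\delta))$ and $\bar h_l=h(l\delta)$. Taylor's formula gives $\norm{r_l}_\infty\leq M\delta^2/2$, and $\kappa^L\leq e^{K_fT}$. We obtain the classical bound for Euler's method,
\begin{equation*}
    \norm{\Phi(x)-\Pb(x)}_\infty\leq K_{\lt}\,\frac{M\delta^2}{2}\cdot\frac{\kappa^L-1}{\kappa-1}\leq K_{\lt}\,\frac{M\delta}{2K_f}\bigl(e^{K_fT}-1\bigr),
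\end{equation*}
which is \cite[Theorem~3.6]{KKW}. The Jacobian of $h(0)\mapsto h(T)$ is the value at time $T$ of a fundamental matrix of the linear variational equation, and is therefore invertible. Under Assumption~(C), the chain rule again shows that $\Pb$ has no critical points.

\end{document}
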